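# A sharp model-size threshold for overfitted traps in high-dimensional Bayesian variable selection with a default prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

Search algorithms for Bayesian variable selection rely on the premise that irrelevant predictors can always be removed one at a time. The HD-DVS algorithm of Lee and Goh builds this premise into its global optimality check, which looks only at larger models. In this paper, we determine when the premise is true. We consider the unit information $g$-prior, a fixed true model, an independent Gaussian design with $p=n^{\kappa+o(1)}$ predictors, and candidate models of size at most $\alpha n/\log n$. The posterior concentrates on the true model for every $\alpha$, but its shape changes at an explicit constant $\alpha_*(\kappa)$. Below $\alpha_*$, the true model is the only local mode and the Gibbs sampler mixes in $O(np)$ steps. Above $\alpha_*$, exponentially many overfitted local modes pass the global optimality check, and every local sampler needs exponential time from its worst start. We find the exact exponential rates of both the number of these traps and the mixing time of the Gibbs sampler.

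**Keywords** Backward elimination · Gibbs sampler · Highest probability model (HPM) · Local modes · Mixing time · Phase transition

## 1 Introduction

When predictors greatly outnumber observations, the posterior model distribution is usually explored by adding and deleting predictors. The reliability of Bayesian variable selection then depends on the local modes of this distribution. A false local mode is either underfitted, missing a relevant predictor, or overfitted, containing all the relevant predictors and some irrelevant ones.

Lee and Goh (2023) propose hybrid deterministic–deterministic variable selection (HD-DVS), which finds a local mode greedily and tests its global optimality by forward selection. The test looks in one direction only, on the grounds that overfitted local modes do not occur in large samples. Their framework allows any bound $K=o(n)$ on the model size, and they remark that a large initial model costs only some extra backward steps. This raises a question: how large can $K$ be before a forward check stops being enough?

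The closest results concern Markov chain Monte Carlo. Yang et al. (2016) prove polynomial mixing of an add–delete–swap sampler when $K$ is at most a small multiple of $n/\log p$ and the prior penalty is large relative to a design constant. They also give an example of exponentially slow mixing with $p=n$ and no bound on the model size. Zhou et al. (2022) and Chang and Zhou (2024) obtain faster rates for informed samplers under unimodality conditions, and Atchadé (2021) avoids large models by a warm start. The analyses of Yang et al. and Zhou et al. use the property that no addition improves an overfitted model. For the default prior this property already fails just above size $\sqrt n$ (Sect. 2). To our knowledge, no earlier result locates the transition or describes the posterior beyond it.

In this paper, we do both for independent Gaussian designs. Overfitted local modes appear at $K=\alpha_*n/\log n$ for an explicit $\alpha_*$, and the mixing time of the Gibbs sampler jumps from polynomial to exponential at the same point. Above it, we prove matching upper and lower bounds on the exponential rates of the number of local modes and of the mixing time. The obstruction differs from that of Gamarnik and Zadik (2017), which arises when the sample is small relative to the true sparsity. Here the true model is fixed and easy to find, and the traps are made of noise. Exact mixing exponents are known for some other random landscapes, such as the random energy model (Fontes et al. 1998) and spiked matrix models (Gheissari et al. 2026).

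Section 2 gives the setting, and Sect. 3 states the main results. Section 4 develops four lemmas on the geometry of overfitted models. Section 5 evaluates the threshold, and Sect. 6 discusses extensions and limitations. The theorems are proved in the Appendices.

## 2 Bayesian formulation and the problem of overfitted traps

Let $\mathbf X=[\mathbf x_1,\dots,\mathbf x_p]$ be an $n\times p$ matrix of independent $N(0,1)$ entries, and let

$$\mathbf y=\mathbf X_T\boldsymbol\beta_T+\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim N_n(\mathbf 0,\sigma^2\mathbf I_n),$$

with $\boldsymbol\epsilon$ independent of $\mathbf X$. The true model $T$, its size $k\ge0$, its nonzero coefficients and $\sigma>0$ do not depend on $n$. The candidate models are $\mathcal G=\{\gamma\subset\{1,\dots,p\}:|\gamma|\le K\}$, where $K>k$. Throughout, we assume

$$\frac{\log p}{\log n}\to\kappa\in(1,\infty),\qquad \frac{K\log n}{n}\to\alpha\in[0,\infty).$$

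Let $\mathbf P_\gamma^\perp$ be the projection onto the orthogonal complement of the columns of $\mathbf X_\gamma$, and put $r(\gamma)=\|\mathbf P^\perp_\gamma\mathbf y\|^2$. Like Lee and Goh (2023), we use Zellner's $g$-prior with $g=n$, the prior $1/\sigma^2$ for the variance, and a model prior proportional to $\binom p{|\gamma|}^{-1}$ on $\mathcal G$. The posterior on $\mathcal G$ is $\pi(\gamma)\propto e^{-D(\gamma)/2}$, where

$$D(\gamma)=n\log\Big\{r(\gamma)+\frac{\|\mathbf y\|^2}{n}\Big\}+\sum_{i=1}^{|\gamma|}\lambda_i,\qquad \lambda_i=\log(n+1)+2\log\frac{p-i+1}{i}. \tag{1}$$

This is their criterion up to an additive constant. Almost surely it has no ties on $\mathcal G$. We set $\pi=0$ outside $\mathcal G$.

A model is a *local mode* if no single addition or deletion within $\mathcal G$ lowers $D$. HD-DVS makes the best such move until it reaches a local mode $\hat\gamma$. It then runs forward selection from $\hat\gamma$ up to size $K$. If this path meets a better model, the greedy search resumes there, and otherwise $\hat\gamma$ is returned.

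We call a local mode $\hat\gamma\supsetneq T$ an *overfitted trap* if it is also better than every model in $\mathcal G$ that strictly contains it. Such a model passes the check of HD-DVS, and it would pass even an exhaustive search over its supersets.

We also study the random-scan Gibbs sampler. It picks $j$ uniformly and moves from $\gamma$ to $\gamma'=\gamma\triangle\{j\}$ with probability $\pi(\gamma')/\{\pi(\gamma)+\pi(\gamma')\}$. Its mixing time $\tau$ is the first time at which its total variation distance from $\pi$ is at most $1/4$ for every initial model.

The usual way to exclude overfitted local modes is to show that $D$ increases along all nested supersets of $T$; see Theorem 1a of Lee and Goh (2023) and Condition 1a of Zhou et al. (2022). This cannot hold simultaneously over $\mathcal G$ if $K>n^{1/2+\varepsilon}$. Indeed, fix $\gamma\supset T$ of size $\lfloor n^{1/2+\varepsilon}\rfloor$. The ratios $r(\gamma\cup\{j\})/r(\gamma)$ are independent beta variables, and the best addition lowers the first term of (1) by $\{2\kappa+o_p(1)\}\log n$. Its penalty is only $\{2\kappa-2\varepsilon+o(1)\}\log n$. Hence even the choice $K\approx n^{2/3}$ in Lee and Goh's experiments needs a different argument.

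Define

$$\rho=\frac{2\kappa-2}{2\kappa-1},\qquad b=(2\kappa-1)\alpha,\qquad b_s=\frac{(2\kappa-1)s\log n}{n}.$$

Uniformly over $s,s'\ge0$ with $s+s'\le K+k$,

$$\sum_{i=s'+1}^{s'+s}\lambda_i=nb_s+o(n),\qquad 2\log\binom ps=n\rho b_s+o(n),\qquad 2^K=e^{o(n)}. \tag{2}$$

Thus $\rho<1$ is the share of the penalty that pays for multiplicity. By the law of large numbers,

$$r(T')/n\to\sigma^2+\|\boldsymbol\beta_{T\setminus T'}\|^2\quad\text{in probability, for each }T'\subset T. \tag{3}$$

We write "w.h.p." for "with probability tending to one". All $o(\cdot)$ and $O(\cdot)$ terms below have deterministic bounds that are uniform over the sets involved.

## 3 The threshold and the two exponents

For $x\ge0$, define

$$I(x)=\min_{w>0}\Big\{w-1+\log\Big(x+\frac1w\Big)\Big\}=v-1-2\log v,\qquad v=v(x)=\frac2{1+\sqrt{1+4x}}. \tag{4}$$

The minimizer $v$ solves $xv^2+v=1$. Since $I(0)=0$ and $I'(x)=v^2$, the function $I$ is increasing and strictly concave, and $I(x)/x$ decreases from one to zero. Let $b_*$ be the unique positive solution of

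$$I(b_*)=\rho b_*,\qquad\text{and put}\quad \alpha_*=\frac{b_*}{2\kappa-1}. \tag{5}$$

Equation (5) balances two quantities. There are about $e^{n\rho b_s/2}$ sets of $s$ irrelevant predictors. For each set, the probability that its members are worth their penalty on average is about $e^{-nI(b_s)/2}$.

**Theorem 1** *Under the assumptions of Sect. 2, the following hold.*

*a. For every $\alpha$, $\pi(T)\to1$ in probability, and HD-DVS started at the null model returns $T$ w.h.p.*

*b. If $\alpha<\alpha_*$, then w.h.p. $T$ is the only local mode, HD-DVS returns $T$ from every initial model, and $\tau=O(np)$.*

The proof is given in Appendix A. Part a is a consistency statement of a familiar kind, included to show that the transition is purely computational. Part b covers $K=n^{2/3}$, and it needs neither swap moves nor an inflated penalty. The next result shows that its range is sharp.

**Theorem 2** *Suppose that $\alpha>\alpha_*$. Let $N$ be either the number of local modes or the number of overfitted traps. Then*

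$$\frac{\log N}{n}\to\frac{\rho b-I(b)}2>0$$

*in probability. Moreover, for every $\alpha'\in(\alpha_*,\alpha]$, w.h.p. there are overfitted traps of size $\{\alpha'+o(1)\}n/\log n$.*

The proof is given in Appendix B. In particular, $K=o(n)$ does not ensure that HD-DVS finds the highest probability model from every initial model. The last assertion shows that the traps are not an effect of the boundary of $\mathcal G$.

To describe the depth of the traps, let $\psi(t)=t-1-\log t$ and

$$\Phi(a,t,q)=\log\Big(q+\frac{1-q}{t}\Big)-\log\Big(q+\frac{1-q}{t+a}\Big).$$

Define

$$H(b)=\max\{\Phi(a,t,q)-(1-q)x\}, \tag{6}$$

where the maximum is over the compact set

$$0\le x\le b,\quad 0\le q\le1,\quad a\ge0,\quad 0<t\le1,\quad a+\psi(t)\le\rho x .$$

Here $q$ is the fraction of a trap's irrelevant predictors that is retained. The term $\Phi$ is the fit lost by deleting the others, and $(1-q)x$ is the penalty saved.

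**Theorem 3** *We have $H(b)=0$ for $\alpha\le\alpha_*$ and $H(b)>0$ for $\alpha>\alpha_*$. In addition, the following hold.*

*a. For every $\alpha$,*

$$\frac{\log\tau}{n}\to\frac{H(b)}2\quad\text{in probability.}$$

*b. Let $\alpha>\alpha_*$, $\varepsilon>0$ and $1\le d_n=o(n/\log n)$. W.h.p. there is an initial model with the following property. Any Markov chain started there, whose steps preserve $\pi$ and change at most $d_n$ predictors, visits $T$ within $e^{n\{H(b)-\varepsilon\}/2}$ steps with probability $o(1)$.*

The proof is given in Appendix C. Part b allows time-inhomogeneous chains, so it covers systematic scans as well as swap moves and informed proposals. None of these improves on the exponent of the plain Gibbs sampler.

## 4 Geometry of overfitted models

### 4.1 Measuring spurious fit

Call $(C,B)$ a *pair* if $C$ and $B$ are disjoint sets of predictors, $B\cap T=\emptyset$, and $|C|+|B|\le K+k$. For a pair, let

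$$\mathbf e=\mathbf P_C^\perp\mathbf y/\sqrt{r(C)},\qquad \mathbf M=\mathbf X_B^{\mathrm T}(\mathbf P_C^\perp-\mathbf e\mathbf e^{\mathrm T})\mathbf X_B.$$

Let $t$ be the minimum of one and the smallest eigenvalue of $\mathbf M/n$, and define

$$a=\frac{\|\mathbf X_B^{\mathrm T}\mathbf e\|^2}{n},\qquad J=a+\psi(t),\qquad \xi=\frac1t-\frac1{t+a},\qquad Y=\Big\{\frac{r(C)}{r(C\cup B)}\Big\}^{n/2}.$$

For $B=\emptyset$, take $a=0$ and $t=1$. Thus $a$ measures chance correlation with the residual, and $t$ measures chance collinearity. We write $J(C,B)$ and so on when the pair must be shown.

Taking $w=t+a$ in (4) gives

$$I(\xi)\le J. \tag{7}$$

For $(a,t)=(v-v^2,v^2)$ with $v=v(x)$, we have $\xi=x$ and equality in (7). From (1), we also have

$$e^{-\{D(C\cup B)-D(C)\}/2}\le Y\exp\Big(-\frac12\sum_{i=|C|+1}^{|C|+|B|}\lambda_i\Big). \tag{8}$$

Put $L=b+1$ and $\eta=(\log n)^{-1/2}$. Let $E_B$ denote expectation over $\mathbf X_B$ with $\mathbf y$ and all other columns held fixed.

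**Lemma 1** *The following hold uniformly over pairs.*

*a. $E_B\,e^{n(J\wedge L)/2}\le e^{o(n)}$.*

*b. $E_B\,Y^{1-\eta}\le(2/\eta)^{|B|/2}$ for large $n$.*

*c. W.h.p., $\max_j\|\mathbf x_j\|^2\le n+o(n)$, all pairs satisfy $J\le L$ and $\|\mathbf X_B\|_{\rm op}=O(\sqrt n)$, and all pairs with $C\subset T$ satisfy $J\le\rho b_{|B|}+o(1)$.*

**Proof of Lemma 1** Let $s=|B|\ge1$ and $\nu=n-|C|-s$. Under $E_B$, the variable $na\sim\chi^2_s$ is independent of the Wishart matrix $\mathbf M$. Also, $1/(\mathbf u^{\mathrm T}\mathbf M^{-1}\mathbf u)\sim\chi^2_\nu$ for each fixed unit vector $\mathbf u$.

Since $E_Be^{(1-\eta)na/2}=\eta^{-s/2}$, we get

$$E_Be^{n(a\wedge L)/2}\le e^{\eta nL/2}\eta^{-s/2}=e^{o(n)}.$$

Take an $\eta$-net of the unit sphere with at most $(3/\eta)^s=e^{o(n)}$ points. The maximum of $\|\mathbf M^{-1/2}\mathbf u\|$ over the net is at least $(1-\eta)\|\mathbf M^{-1/2}\|_{\rm op}$. The Chernoff bound $P(\chi^2_\nu\le\nu z)\le e^{-\nu\psi(z)/2}$, valid for $z\le1$, therefore gives

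$$P\{\psi(t)\ge z\}\le e^{-nz/2+o(n)}\quad\text{uniformly in }0\le z\le L.$$

Integration yields $E_Be^{n\{\psi(t)\wedge L\}/2}\le e^{o(n)}$, and part a follows by independence.

Next, $r(C\cup B)/r(C)\sim\mathrm{Beta}(\nu/2,s/2)$. Put $z=\{\nu-(1-\eta)n\}/2$, so that $z-1\ge\eta n/4$ for large $n$. Then

$$E_BY^{1-\eta}=\frac{\Gamma(z)}{\Gamma(z+s/2)}\,\frac{\Gamma(\nu/2+s/2)}{\Gamma(\nu/2)}\le\Big(\frac{n/2}{z-1}\Big)^{s/2},$$

which proves part b.

By (2), there are at most $e^{n\rho b/2+o(n)}$ pairs, and at most $e^{n\rho b_s/2+o(n)}$ of them have $C\subset T$ and $|B|=s$. Part c follows by union bounds from part a and the Gaussian inequality $P(\|\mathbf X_B\|_{\rm op}>\sqrt n+\sqrt s+z)\le e^{-z^2/2}$. □

### 4.2 Removing irrelevant predictors

The next lemma bounds the cost of deleting $B$ all at once, of deleting one of its members, and of deleting all its members in a well-chosen order. The last part uses Maurey's idea of random sparsification.

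**Lemma 2** *On the event of Lemma 1c, every pair satisfies the following, where $\gamma=C\cup B$.*

*a. $\log\{r(C)/r(\gamma)\}\le J$.*

*b. $\sum_{j\in B}\{D(\gamma\setminus\{j\})-D(\gamma)\}\le\{1+o(1)\}n\xi-|B|\lambda_{|\gamma|}$ if $B\neq\emptyset$.*

*c. If $J\le\rho b_{|B|}+o(1)$, the members of $B$ can be deleted one at a time so that $D$ never exceeds $D(\gamma)+nH(b)+o(n)$.*

**Proof of Lemma 2** We may assume $B\ne\emptyset$. Let $\mathbf Z=\mathbf P_C^\perp\mathbf X_B/\sqrt n$, whose columns have squared norm at most $1+o(1)$. For $B'\subset B$, the ratio $r(C\cup B')/r(C)$ is the minimum of $\|\mathbf e-\mathbf Z\boldsymbol\theta\|^2$ over $\boldsymbol\theta$ supported on $B'$.

Let $\hat{\boldsymbol\theta}$ be the minimizer for $B'=B$, which is almost surely nonzero. Put

$$\mathbf u=\hat{\boldsymbol\theta}/\|\hat{\boldsymbol\theta}\|,\qquad \tilde a=(\mathbf e^{\mathrm T}\mathbf Z\mathbf u)^2\le a,\qquad \tilde t=\mathbf u^{\mathrm T}\mathbf M\mathbf u/n\ge t.$$

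Minimizing $\|\mathbf e-\omega\mathbf Z\mathbf u\|^2=1-2\omega\sqrt{\tilde a}+\omega^2(\tilde a+\tilde t)$ over $\omega$ gives

$$\frac{r(\gamma)}{r(C)}=\frac{\tilde t}{\tilde a+\tilde t},\qquad \|\hat{\boldsymbol\theta}\|^2=\frac{\tilde a}{(\tilde a+\tilde t)^2}. \tag{9}$$

Part a follows because $\log(1+\tilde a/\tilde t)\le\log\{(t+a)/t\}\le J$.

Setting the $j$th coordinate of $\hat{\boldsymbol\theta}$ to zero shows that $r(\gamma\setminus\{j\})-r(\gamma)\le\{1+o(1)\}\hat\theta_j^2\,r(C)$. By (9),

$$\sum_{j\in B}\frac{r(\gamma\setminus\{j\})-r(\gamma)}{r(\gamma)}\le\{1+o(1)\}\Big(\frac1{\tilde t}-\frac1{\tilde t+\tilde a}\Big)\le\{1+o(1)\}\xi .$$

Part b follows from $\log(1+z)\le z$.

For part c, fix an integer $m$. Call $j\in B$ *heavy* if $u_j^2>n^{-1/2}$, so that there are at most $\sqrt n$ heavy indices. Give the other indices independent uniform labels $U_j\in[0,1]$. For $q\in\{1/m,\dots,1\}$, let $B_q$ consist of the heavy indices and those with $U_j\le q$. Let $B_0=\emptyset$.

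For $q\ge 1/m$, put $\delta=(1-q)/q$ and $\omega=\sqrt{\tilde a}/(\tilde a+\tilde t+\delta)$. Since $J\le L$, we have $\tilde t\ge e^{-L-1}$ and $\omega=O(1)$. Set $\theta_j=\omega u_j$ for heavy $j$, and $\theta_j=\omega u_j\mathbb I(U_j\le q)/q$ otherwise. Averaging over the labels,

$$E\|\mathbf e-\mathbf Z\boldsymbol\theta\|^2\le\|\mathbf e-\omega\mathbf Z\mathbf u\|^2+\omega^2\delta+o(1)=\frac{\tilde t+\delta}{\tilde a+\tilde t+\delta}+o(1).$$

The norm $\|\mathbf e-\mathbf Z\boldsymbol\theta\|$ is a convex function of the independent indicators, with Lipschitz constant $O(n^{-1/4})$. By the convex Poincaré inequality, its variance is at most the square of this constant (Boucheron et al. 2013, Theorem 3.17). Hence, by Chebyshev's inequality and (9), some choice of labels gives

$$|B_q|\le q|B|+n^{2/3},\qquad \log\frac{r(C\cup B_q)}{r(\gamma)}\le\Phi(\tilde a,\tilde t,q)+o(1)$$

for all these $q$ at once. The same bounds hold for $q=0$ by (9). The function $z\mapsto\log\{q+(1-q)/z\}$ is convex and nonincreasing, so $\Phi(\tilde a,\tilde t,q)\le\Phi(a,t,q)$.

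Delete the members of $B$ in an order that passes through every $B_q$. If $B_q\subset B'\subset B_{q+1/m}$, then monotonicity of $r$ and (2) give

$$D(C\cup B')-D(\gamma)\le n\{\Phi(a,t,q)-(1-q)b_{|B|}+b/m+o(1)\}.$$

The point $(a,t,q,x)$ with $x=b_{|B|}$ satisfies the constraints of (6) up to $o(1)$. By compactness and continuity, the right side is at most $n\{H(b)+b/m+o(1)\}$. Since $m$ is arbitrary, part c follows. □

By Lemmas 1c and 2a, w.h.p. $r(\gamma)\ge r(\gamma\cup T)\ge e^{-L}r(T)$ for all $\gamma\in\mathcal G$. Together with (2) and (3), this gives

$$D(\gamma)=n\log r(\gamma)+nb_{|\gamma|}+o(n),\qquad |D(\gamma)-D(T)|=O(n). \tag{10}$$

### 4.3 Controlling the number of extensions

A low escape path from every model does not by itself bound the mixing time, because exponentially many paths may share an edge. The next lemma will control this congestion. Its proof adapts the moment argument of Janson et al. (2004) for subgraph counts.

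Write $C\preceq\gamma$ if $C\subset\gamma\in\mathcal G$ and $(\gamma\setminus C)\cap T=\emptyset$. In that case, define

$$W(C,\gamma)=\binom p{|\gamma\setminus C|}^{-1}\exp\Big[\frac n2\{J(C,\gamma\setminus C)\wedge L\}\Big].$$

**Lemma 3** *W.h.p., every $R\in\mathcal G$ satisfies*

$$\Sigma_R:=\sum_{\gamma:\,R\preceq\gamma}\ \min_{C:\,R\subset C\subset\gamma}W(C,\gamma)\le e^{o(n)}.$$

**Proof of Lemma 3** Fix an integer $m$ and expand $\Sigma_R^m$ as a sum over $(\gamma_1,\dots,\gamma_m)$. Bound the $i$th minimum by its value at

$$C_i=\gamma_i\cap(R\cup\gamma_1\cup\dots\cup\gamma_{i-1}),$$

and put $B_i=\gamma_i\setminus C_i$. The first $i-1$ factors do not involve $\mathbf X_{B_i}$. Applying Lemma 1a for $i=m,\dots,1$ gives

$$E\prod_{i=1}^mW(C_i,\gamma_i)\le e^{o(n)}\prod_{i=1}^m\binom p{|B_i|}^{-1}.$$

Given the earlier models, there are at most $2^{mK}$ choices of $C_i$, at most $K+1$ choices of $|B_i|$, and then at most $\binom p{|B_i|}$ choices of $B_i$. Thus $E\Sigma_R^m\le e^{o(n)}$. For $\varepsilon>0$, Markov's inequality gives

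$$P\Big(\max_R\Sigma_R>e^{\varepsilon n}\Big)\le e^{n\rho b/2-m\varepsilon n+o(n)},$$

which tends to zero if $m$ is large enough. □

### 4.4 Existence of deep wells

We now show that every barrier strictly allowed by the constraint in (6) occurs. The proof combines a truncated second moment calculation with concentration of measure, a combination that goes back to Frieze (1990).

**Lemma 4** *Fix $x\in(0,b]$, $a\ge0$ and $t\in(0,1]$ with $J_0:=a+\psi(t)<\rho x$. Let $s\le K-k$ satisfy $b_s\to x$, and put $\varphi(q)=\Phi(a,t,q)-(1-q)x$. There is a constant $c>0$ such that, w.h.p., at least $e^{n(\rho x-J_0)/2-o(n)}$ sets $S\subset T^c$ of size $s$ have the following property. For all $T'\subset T$, $R\subset S$ and $0\le i\le K$,*

$$\frac{\pi\{\gamma:\gamma\cap(T\cup S)=T'\cup R,\ |\gamma\setminus(T\cup S)|=i\}}{\pi(T\cup S)}\le\exp\Big[-\frac n2\Big\{\varphi\Big(\frac{|R|}s\Big)+(1-\rho)b_i+c\,\mathbb I(T'\ne T)\Big\}+o(n)\Big]. \tag{11}$$

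**Proof of Lemma 4** In Steps 1 and 2 we condition on $(\mathbf y,\mathbf X_T)$, and all bounds are uniform in its value. Let $\mathbf e=\mathbf P_T^\perp\mathbf y/\sqrt{r(T)}$. For a set $R$ with $|R|\le s$, write

$$q=\frac{|R|}s,\qquad t_q=1-q+qt,\qquad V(q)=\frac{t_q}{t_q+qa}.$$

Note that $\log\{V(q)/V(1)\}=\Phi(a,t,q)$. For $R\ne\emptyset$, let $\mathbf g_R=|R|^{-1/2}\sum_{j\in R}\mathbf x_j$.

*Step 1: a planted distribution.* Let $P_S$ be the law under which $\mathbf g_S\sim N_n(\sqrt{na}\,\mathbf e,t\mathbf I_n)$ and the conditional law of $\mathbf X$ given $\mathbf g_S$ is unchanged. Under $P_S$, for nonempty $R\subset S$,

$$\mathbf g_R=\sqrt{qna}\,\mathbf e+\sqrt{t_q}\,\boldsymbol\zeta,\qquad \boldsymbol\zeta\sim N_n(\mathbf 0,\mathbf I_n).$$

The other $|R|-1$ orthonormal contrasts of the columns in $R$ are independent standard normal vectors, independent of $\mathbf g_R$. Hence the likelihood ratio $\Lambda_R$ of $\mathbf X_R$ is the same for every $S\supset R$ of size $s$, and

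$$2\log\Lambda_R=\|\mathbf g_R\|^2-\|\boldsymbol\zeta\|^2-n\log t_q .$$

Put $\Lambda_\emptyset=1$. For $\varepsilon>0$, let $G_S$ be the event that the following hold for all $T'\subset T$, $R\subset S$ and $i\le K-|R|$:

(G1) $\Lambda_R\le M_q:=e^{qnJ_0/2+\varepsilon n}$.

(G2) $r(T'\cup R)\ge e^{-\varepsilon}r(T')V(q)$, and $r(T\cup S)\le e^{\varepsilon}r(T)V(1)$.

(G3) $\sum_BY(T'\cup R,B)\le\binom pie^{\varepsilon n}$, where $B$ ranges over the subsets of $(T\cup S)^c$ of size $i$.

We claim that $P_S(G_S)\to1$. There are $e^{o(n)}$ choices of $(T',R,i)$, so it suffices to show that each condition fails with exponentially small probability. Conditions (G1) and the first part of (G2) are trivial for $R=\emptyset$.

Fix a small $\varepsilon'>0$. Outside an exponentially unlikely event, $|\|\boldsymbol\zeta\|^2-n|\le\varepsilon'n$ and the projection of $\boldsymbol\zeta$ onto the span of $(\mathbf y,\mathbf X_T)$ has norm at most $\varepsilon'\sqrt n$. Then $2\log\Lambda_R=n\{qa+\psi(t_q)+O(\varepsilon')\}$. Convexity gives $\psi(t_q)\le q\psi(t)$, and (G1) follows.

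On the same event, the residual sum of squares of $\mathbf y$ on $(\mathbf X_{T'},\mathbf g_R)$ is

$$r(T')-r(T)\{1-V(q)\}+O(\varepsilon')\,r(T').$$

Its main term is at least $r(T')V(q)$, with equality for $T'=T$. The other contrasts multiply this residual by a beta variable. By the calculation in Lemma 1b, that variable is below $e^{-\varepsilon'}$ with exponentially small probability. This proves (G2).

The columns outside $T\cup S$ keep their original law. By Lemma 1b and Markov's inequality, $\sum_BY^{1-\eta}\le\binom pie^{\varepsilon n/2}$ outside an exponentially unlikely event. Now (G3) follows from $\sum Y\le(\sum Y^{1-\eta})^{1/(1-\eta)}$.

*Step 2: the second moment.* Under the original law, put

$$\Xi=\binom{p-k}s^{-1}\sum_S\Lambda_S\,\mathbb I(G_S).$$

Step 1 gives $E\Xi\to1$. If $S\cap S'=R$, then $\Lambda_S$ and $\Lambda_{S'}$ are independent given $\mathbf X_R$, each with conditional mean $\Lambda_R$. Therefore

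$$E\{\Lambda_S\Lambda_{S'}\mathbb I(G_S\cap G_{S'})\}\le E\{\Lambda_R^2\,\mathbb I(\Lambda_R\le M_q)\}\le M_q .$$

The proportion of $(S,S')$ with $|S\cap S'|=qs$ is at most

$$2^s\{s/(p-k)\}^{qs}=e^{-qn\rho x/2+o(n)}.$$

Since $J_0<\rho x$, we obtain $E\Xi^2\le e^{\varepsilon n+o(n)}$. The Paley–Zygmund inequality gives $P(\Xi\ge1/2)\ge e^{-\varepsilon n-o(n)}$. When $\Xi\ge1/2$, at least $\binom{p-k}s/(2M_1)$ of the events $G_S$ occur.

Now let $\varepsilon\to0$ sufficiently slowly. Let $\mathcal A$ be the set of matrices $\mathbf X_{T^c}$ for which at least $\binom{p-k}s/(2M_1)=e^{n(\rho x-J_0)/2-o(n)}$ sets satisfy (G2) and (G3). Then $P(\mathcal A)\ge e^{-o(n)}$.

*Step 3: concentration.* The Frobenius distance $f$ from $\mathbf X_{T^c}$ to $\mathcal A$ is 1-Lipschitz. Gaussian concentration gives $P(f=0)\le e^{-(Ef)^2/2}$, conditionally on $(\mathbf y,\mathbf X_T)$, so $Ef=o(\sqrt n)$. Thus w.h.p. some matrix in $\mathcal A$ is within $o(\sqrt n)$ of $\mathbf X_{T^c}$.

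On the event of Lemma 1c, every pair $(T',B)$ and every $\boldsymbol\theta$ satisfy

$$\|\mathbf P_{T'}^\perp(\mathbf y-\mathbf X_B\boldsymbol\theta)\|^2\ge n\,t(T',B)\|\boldsymbol\theta\|^2\ge ne^{-L-1}\|\boldsymbol\theta\|^2.$$

Passing to the nearby matrix changes this norm by at most $o(\sqrt n)\|\boldsymbol\theta\|$. It therefore changes every $r(T'\cup B)$ by a factor $1+o(1)$. So the same sets $S$ satisfy (G2) and (G3) for the observed design, with a larger $\varepsilon=o(1)$.

For these sets, (2), (10), (G2) and (G3) bound the left side of (11) by

$$\Big\{\frac{r(T)V(1)}{r(T')V(q)}\Big\}^{n/2}\exp\Big[\frac n2\{\rho b_i-b_i+(1-q)x\}+o(n)\Big].$$

Together with (3), this proves (11). □

## 5 Numerical illustration

Table 1 gives the solution of (5) for several growth rates of $p$. The entries are limiting values, and we make no claim about their accuracy in small samples.

**Table 1** Critical model size $\alpha_*n/\log n$ when $p=n^\kappa$

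| $\kappa$ | 1.25 | 1.5 | 1.75 | 2 | 3 |
|---|---|---|---|---|---|
| $b_*$ | 3.65 | 1.50 | 0.91 | 0.64 | 0.29 |
| $\alpha_*$ | 2.43 | 0.75 | 0.36 | 0.21 | 0.058 |

The constant $\alpha_*$ decreases in $\kappa$. The bound $K=n/\log n$, familiar from variable screening (Fan and Lv 2008), is therefore above the threshold whenever $\kappa\ge1.5$.

Far above the threshold, we have

$$\rho b-\log b-1\le H(b)\le\rho b\qquad(b\ge1).$$

The upper bound follows from $\Phi\le\log\{(t+a)/t\}\le a+\psi(t)$. For the lower bound, take $x=b$, $t=e^{-\rho b}$, $a=1-t$ and $q=1-1/b$. Since $|\mathcal G|=e^{n\rho b/2+o(n)}$, the ratio of the mixing exponent to the exponent of exhaustive enumeration tends to one as $\alpha\to\infty$.

## 6 Concluding remarks

We have shown that a forward optimality check is reliable from every initial model when $K$ is below $\alpha_*n/\log n$, and that it accepts exponentially many false models when $K$ is above this size. The same threshold separates polynomial from exponential mixing. The construction shows what produces a trap: a set of irrelevant columns whose sum is both unusually short and correlated with the residual.

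The proofs use only a few properties of the prior. The offset inside the logarithm in (1) must be $o(n)$. The increments $\lambda_i$ must be $O(\log n)$, must exceed $2\log(p/i)$ by a positive multiple of $\log n$, and must equal $\{\ell+o(1)\}\log n$ for some $\ell$ when $i\ge n/\log^2n$. The results therefore also apply to the prior of Yang et al. (2016), with model weights $p^{-\kappa_0|\gamma|}$ and $1+g=p^{2\kappa_1}$, whenever $\kappa_1>0$ and $\kappa_0+\kappa_1>1$. One replaces $2\kappa-1$ by $\ell=2\kappa(\kappa_0+\kappa_1)$ in the definitions of $\rho$, $b$, $b_s$ and $\alpha_*$. A heavier penalty of this form moves the threshold but never removes it.

The results have some limitations. First, they assume independent Gaussian predictors and a fixed true model, whereas the sufficient conditions of Yang et al. (2016) allow correlated designs and growing sparsity. Second, at $\alpha=\alpha_*$ we show only that the mixing time is subexponential. Lastly, the negative results concern the worst initial model, and the null model used in the experiments of Lee and Goh (2023) is safe by Theorem 1a. Our existence proof is not constructive, and it remains open whether a commonly used data-dependent initialization can lead to a trap.

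## Appendix A: Proof of Theorem 1

Write $\gamma=T'\cup S$ with $T'\subset T$, $S\subset T^c$ and $s=|S|$. The quantities $a,t,J,\xi,Y$ refer to the pair $(T',S)$.

*Part a.* By Lemma 1b and Markov's inequality, w.h.p.

$$\sum_{|S|=s}Y^{1-\eta}\le\binom psn^{s/8}\quad\text{for all }T'\text{ and }1\le s\le K.$$

Raising this to the power $1/(1-\eta)$ gives $\sum_{|S|=s}Y\le\binom psn^{s/4}$ for large $n$. Since $\lambda_{|T'|+i}\ge\lambda_i-O(1)$, it follows from (8) that

$$\frac{\pi\{\gamma:\gamma\cap T=T'\}}{\pi(T')}\le1+\sum_{s\ge1}\{O(n^{-1/4})\}^s=1+o(1). \tag{A1}$$

By (3), adding a missing relevant predictor to $T'$ lowers $D$ by at least a positive multiple of $n$. Hence $\pi(T)\to1$. By (A1), adding an irrelevant predictor to $T'$ raises $D$. The greedy search from the null model therefore reaches $T$, which is the global mode.

*Part b.* We first show that, for some $c_1>0$, w.h.p.

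$$\sum_{j\in S}\{D(\gamma\setminus\{j\})-D(\gamma)\}\le-c_1s\log n\quad\text{for all }\gamma\in\mathcal G. \tag{A2}$$

The bound $P(\chi_s^2\ge z)\le\eta^{-s/2}e^{-(1-\eta)z/2}$ and a union bound show that w.h.p.

$$na\le s\{2\log(p/s)+\tfrac14\log n\}\quad\text{for all }(T',S)\text{ with }s\ge1.$$

Fix a small $\varepsilon_0>0$, and suppose first that $b_s\le\varepsilon_0$. Lemma 1c gives $\psi(t)\le\varepsilon_0+o(1)$, so $t$ is close to one. Since $\xi\le a/t^2$, for small enough $\varepsilon_0$ we have

$$\{1+o(1)\}n\xi\le s\{2\log(p/s)+\tfrac12\log n\}.$$

As $\lambda_{|\gamma|}\ge2\log(p/s)+\log n-O(1)$, Lemma 2b gives (A2).

Suppose next that $b_s>\varepsilon_0$. Then $b_s$ lies in a fixed compact subset of $(0,b_*)$, on which $I(x)>\rho x$. By (7) and Lemma 1c,

$$\xi\le I^{-1}\{\rho b_s+o(1)\}\le(1-c_2)b_s$$

for some $c_2>0$. Here $s\lambda_{|\gamma|}=\{1+o(1)\}nb_s$, so Lemma 2b again gives (A2).

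By (A2), no local mode contains an irrelevant predictor. By (3), no proper subset of $T$ is a local mode. This proves the first two assertions.

For the mixing time, put $\Delta_j=D(\gamma\triangle\{j\})-D(\gamma)$ and $h(z)=z/(1+e^{z/2})$. The expected change of $D$ in one Gibbs step is $p^{-1}\sum_jh(\Delta_j)$, summed over the moves within $\mathcal G$. We use the elementary bounds

$$h(z)\le\min(1,z/2),\qquad h_+(z)\le(2/\eta)e^{-(1-\eta)z/2}.$$

By (A2), the indices in $S$ contribute at most $-(c_1/2)s\log n$ to the sum. The indices in $T$ contribute at most $k$.

Given $(\mathbf y,\mathbf X_{\gamma\cup T})$, the variables $h_+(\Delta_j)$ for $j\notin\gamma\cup T$ are independent and lie in $[0,1]$. By (8) and Lemma 1b, their sum has mean

$$\mu\le p(2/\eta)^{3/2}e^{-(1-\eta)\lambda_{|\gamma|+1}/2}\le(s+1)n^{-1/3}.$$

By the Chernoff bound, the sum exceeds $z=(3\kappa+3)(s+1)$ with probability at most $(e\mu/z)^z\le n^{-(\kappa+1)(s+1)}$. There are at most $2^kp^s$ models for each $s$. Hence w.h.p., for all $\gamma$ with $s\ge1$,

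$$\sum_jh(\Delta_j)\le-(c_1/2)s\log n+k+(3\kappa+3)(s+1)\le-1.$$

The sum is also at most $-1$ for $\gamma\subsetneq T$, since a missing relevant predictor then contributes a negative term of order $n$.

By optional stopping and (10), the expected time to hit $T$ is at most $p\{D(\gamma)-D(T)\}=O(np)$. A chain started at $T$ remains within total variation distance $1-\pi(T)=o(1)$ of $\pi$ at all times. Markov's inequality and the strong Markov property give $\tau=O(np)$. □

## Appendix B: Proof of Theorem 2

Every overfitted trap is a local mode. It therefore suffices to bound the number of local modes from above and the number of traps from below.

*Upper bound.* Fix $\varepsilon>0$. At most $e^{n\varepsilon/2+o(n)}$ models $T'\cup S$ have $b_{|S|}\le\varepsilon$. If a local mode has $s=|S|$ with $b_s>\varepsilon$, then Lemma 2b gives $\xi\ge\{1-o(1)\}b_s$. By (7), it satisfies $J(T',S)\ge I(b_s)-o(1)$. By Lemma 1a and (2), the expected number of models satisfying this last inequality is at most

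$$\exp\Big[\frac n2\max_{0\le x\le b}\{\rho x-I(x)\}+o(n)\Big].$$

The function $\rho x-I(x)$ is convex, vanishes at zero and is positive at $b$, so its maximum is at $b$. Markov's inequality gives the upper bound.

*Lower bound.* Fix $x\in(b_*,b]$ and choose $x'>x$ with $I(x')<\rho x$. Apply Lemma 4 with $(a,t)=(v-v^2,v^2)$, where $v=v(x')$. Then $J_0=I(x')$, $\varphi(1)=0$ and $\varphi'(1)=x-x'<0$. Hence $\varphi(q)\ge c_3(1-q)$ on some interval $[q_0,1]$, with $c_3>0$ and $0<q_0<1$.

For each set $S$ supplied by the lemma, let $\hat\gamma$ minimize $D$ over

$$\mathcal G_S=\{\gamma\in\mathcal G:|\gamma\cap S|\ge q_0s\}.$$

Since $\pi(\hat\gamma)\ge\pi(T\cup S)$, inequality (11) forces $T\subset\hat\gamma$ and $|\hat\gamma\triangle S|=o(s)$. All neighbors and all supersets of $\hat\gamma$ in $\mathcal G$ therefore belong to $\mathcal G_S$. Thus $\hat\gamma$ is an overfitted trap of size $\{1+o(1)\}s$, which proves the last assertion of the theorem.

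A given $\hat\gamma$ arises from at most $p^{o(s)}=e^{o(n)}$ sets $S$. So there are at least $e^{n\{\rho x-I(x')\}/2-o(n)}$ traps. Taking $x=b$ and letting $x'$ decrease to $b$ completes the proof. □

## Appendix C: Proof of Theorem 3

*The sign of $H$.* Taking $q=1$ shows that $H(b)\ge0$. If $b>b_*$, the parameters used in Appendix B give $H(b)>0$. For the converse, we claim that

$$\Phi(a,t,q)\le(1-q)\,I^{-1}\{a+\psi(t)\}.$$

Put $w=t+a$. If $w\le1$, then $\Phi\le(1-q)(1/t-1/w)$, and the claim follows from (7). If $w>1$, concavity of the logarithm gives

$$\Phi\le(1-q)(1/t-1+\log w)\le(1-q)(w/t-1).$$

The claim then follows from $I(w/t-1)\le\log(w/t)\le a+\psi(t)$. Since $I^{-1}(\rho x)\le x$ for $x\le b_*$, we get $H(b)=0$ when $b\le b_*$.

*Part b.* When $H(b)>0$, a maximizer $(a,t,q,x)$ in (6) has $a>0$, $x>0$ and $q<1$. It also has $q>0$, because $\Phi(a,t,0)\le\rho x<x$. Decrease $a$ slightly, so that $a+\psi(t)<\rho x$ and $\varphi(q)\ge H(b)-\varepsilon/2$. Take a set $S$ from Lemma 4, and start the chain at $\gamma_0=T\cup S$.

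To reach $T$, the chain must enter

$$\mathcal L=\{\gamma\in\mathcal G:\ \big||\gamma\cap S|-qs\big|\le d_n\}.$$

Summing (11) over the $e^{o(n)}$ relevant choices of $(T',R,i)$ gives

$$\pi(\mathcal L)/\pi(\gamma_0)\le e^{-n\varphi(q)/2+o(n)}.$$

The initial distribution is bounded by $\pi/\pi(\gamma_0)$, and each step preserves this bound. Hence the probability of being in $\mathcal L$ at any given time is at most $\pi(\mathcal L)/\pi(\gamma_0)$. A union bound over time proves part b.

Since $\pi(T)\to1$, this also proves the lower bound in part a when $H(b)>0$. When $H(b)=0$, that bound follows from $\tau\ge1$.

*Upper bound in part a.* We work on the events of Lemmas 1c and 3 and of (3) and (A1). Consider the following directed edges:

- $\gamma\to\gamma\setminus\{j\}$, for $\gamma\in\mathcal G$ and $j\in\gamma\setminus T$;
- $T'\to T'\cup\{j\}$, for $T'\subset T$ and $j\in T\setminus T'$.

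Every maximal directed path ends at $T$ and has length at most $K+k$. The stationary flow of the Gibbs sampler along an edge is

$$Q(\gamma,\gamma')=\frac{\pi(\gamma)\pi(\gamma')}{p\{\pi(\gamma)+\pi(\gamma')\}}\ge\frac{\min\{\pi(\gamma),\pi(\gamma')\}}{2p}.$$

Let $Q(A)$ be the total flow along the directed edges leaving a set $A$. Fix $\varepsilon>0$. We will show that

$$\pi(A)\le e^{n\{H(b)+\varepsilon\}/2+o(n)}\,Q(A)\quad\text{for all }A\subset\mathcal G\setminus\{T\}. \tag{C1}$$

*Step 1: two simple bounds.* Let $A_0=\{\gamma\in A:\gamma\cap T\in A\}$. If $T'\in A$ is a subset of $T$, then $\pi$ increases along a directed path from $T'$ to $T$, and this path leaves $A$. Hence $\pi(T')\le2pQ(A)$, and (A1) gives

$$\pi(A_0)\le2^{k+2}p\,Q(A). \tag{C2}$$

Let $\partial A$ be the set of $R\notin A$ such that $R\cup\{j\}\in A$ for some $j\notin T$. An addition raises $D$ by at most $\lambda_1=O(\log n)$, so

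$$\pi(\partial A)\le n^{O(1)}Q(A). \tag{C3}$$

*Step 2: assigning an exit to each model.* Suppose that $C\preceq\gamma$, and that either $C=\gamma\cap T$ or $W(C,\gamma)$ is at most the bound in Lemma 3. In both cases $J(C,\gamma\setminus C)\le\rho b_{|\gamma\setminus C|}+o(1)$. By Lemma 2c, there is a deletion path from $\gamma$ to $C$ on which $D\le D(\gamma)+H_n$, where $H_n=nH(b)+o(n)$ does not depend on $C$ or $\gamma$.

For $\gamma\in A\setminus A_0$, choose $R(\gamma)$ of *largest size* among the models $R$ satisfying

$$R\preceq\gamma,\qquad R\in\partial A,\qquad D(R)\le D(\gamma)+H_n .$$

Such a model exists because the path from $\gamma$ to $\gamma\cap T$ leaves $A$. Let $C(\gamma)$ minimize $W(C,\gamma)$ over $R(\gamma)\subset C\subset\gamma$. By Lemma 3,

$$\sum_{\gamma:\,R(\gamma)=R}W(C(\gamma),\gamma)\le e^{o(n)}\quad\text{for every }R. \tag{C4}$$

We claim that either $C(\gamma)\in A$ or $C(\gamma)=R(\gamma)$. By (C4), there is a deletion path from $\gamma$ to $C(\gamma)$ on which $D\le D(\gamma)+H_n$. If $C(\gamma)\notin A$, the first model $R'$ on this path outside $A$ satisfies the three conditions above. Since $R'\supset C(\gamma)\supset R(\gamma)$, maximality forces these three models to coincide.

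Finally, with $s=|\gamma\setminus C(\gamma)|$, Lemma 2a, (2) and (8) give

$$\pi(\gamma)\le\pi(C(\gamma))\,W(C(\gamma),\gamma)\,e^{-n(1-\rho)b_s/2+o(n)}. \tag{C5}$$

*Step 3: summing over exits.* Fix $R\in\partial A$. By the claim, each model with $R(\gamma)=R$ belongs to at least one of three classes.

(i) $b_s\le\varepsilon$. Then $W(C(\gamma),\gamma)\ge e^{-n\varepsilon/2-o(n)}$, so by (C4) there are at most $e^{n\varepsilon/2+o(n)}$ such models. Each has probability at most $e^{H_n/2}\pi(R)$.

(ii) $C(\gamma)=R$. By (C4) and (C5), these models have total probability at most $e^{o(n)}\pi(R)$.

(iii) $b_s>\varepsilon$ and $C(\gamma)\in A$. By (C4) and (C5), these models have total probability at most

$$e^{-n(1-\rho)\varepsilon/2+o(n)}\sum_{C\in A:\,C\supset R}\pi(C).$$

Now sum over $R$. Each $C$ has at most $2^K=e^{o(n)}$ subsets, so class (iii) contributes at most $\pi(A)/2$ for large $n$. Therefore

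$$\pi(A)\le\pi(A_0)+e^{n\{H(b)+\varepsilon\}/2+o(n)}\pi(\partial A)+\tfrac12\pi(A).$$

Together with (C2) and (C3), this proves (C1).

*Step 4: the spectral gap.* Cheeger's inequality would double the exponent in (C1). We avoid this loss by using the shortness of directed paths.

For a function $f$ on $\mathcal G$, let $F(\gamma)$ be the minimum, over directed paths from $\gamma$ to $T$, of the sum of the squared increments of $f$. Then $F(T)=0$, and the Cauchy–Schwarz inequality gives $\{f(\gamma)-f(T)\}^2\le(K+k)F(\gamma)$. Along each directed edge,

$$F(\gamma)-F(\gamma')\le\{f(\gamma)-f(\gamma')\}^2.$$

Applying (C1) to the level sets of $F$, we obtain

$$\begin{aligned}
\mathrm{Var}_\pi(f)&\le(K+k)\int_0^\infty\pi(F>z)\,dz\\
&\le e^{n\{H(b)+\varepsilon\}/2+o(n)}\sum_{\gamma\to\gamma'}Q(\gamma,\gamma')\{F(\gamma)-F(\gamma')\}_+\\
&\le e^{n\{H(b)+\varepsilon\}/2+o(n)}\sum_{\gamma\to\gamma'}Q(\gamma,\gamma')\{f(\gamma)-f(\gamma')\}^2 .
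\end{aligned}$$

The last sum is at most the Dirichlet form of the sampler. Hence the spectral gap is at least $e^{-n\{H(b)+\varepsilon\}/2-o(n)}$.

The Gibbs kernel is an average of orthogonal projections in $L^2(\pi)$, so its eigenvalues are nonnegative. It follows that

$$\tau\le1+\mathrm{gap}^{-1}\log\Big\{4\big/\min_{\gamma\in\mathcal G}\pi(\gamma)\Big\}$$

(Levin and Peres 2017, Theorem 12.4). The logarithm is $O(n)$ by (10) and Theorem 1a. Since $\varepsilon$ is arbitrary, the proof is complete. □

## References

Atchadé YF (2021) Approximate spectral gaps for Markov chain mixing times in high dimensions. SIAM J Math Data Sci 3(3):854–872

Boucheron S, Lugosi G, Massart P (2013) Concentration inequalities: a nonasymptotic theory of independence. Oxford University Press, Oxford

Chang H, Zhou Q (2024) Dimension-free relaxation times of informed MCMC samplers on discrete spaces. arXiv:2404.03867

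Fan J, Lv J (2008) Sure independence screening for ultrahigh dimensional feature space. J R Stat Soc Ser B 70(5):849–911

Fontes LRG, Isopi M, Kohayakawa Y, Picco P (1998) The spectral gap of the REM under Metropolis dynamics. Ann Appl Probab 8(3):917–943

Frieze AM (1990) On the independence number of random graphs. Discrete Math 81(2):171–175

Gamarnik D, Zadik I (2017) Sparse high-dimensional linear regression. Algorithmic barriers and a local search algorithm. arXiv:1711.04952

Gheissari R, Grant C, Yu T (2026) Mixing times of Langevin dynamics for spiked matrix models. arXiv:2604.20008

Janson S, Oleszkiewicz K, Ruciński A (2004) Upper tails for subgraph counts in random graphs. Isr J Math 142:61–92

Lee J, Goh G (2023) A hybrid deterministic–deterministic approach for high-dimensional Bayesian variable selection with a default prior. Comput Stat. https://doi.org/10.1007/s00180-023-01368-y

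Levin DA, Peres Y (2017) Markov chains and mixing times, 2nd edn. American Mathematical Society, Providence

Yang Y, Wainwright MJ, Jordan MI (2016) On the computational complexity of high-dimensional Bayesian variable selection. Ann Stat 44(6):2497–2532

Zhou Q, Yang J, Vats D, Roberts GO, Rosenthal JS (2022) Dimension-free mixing for high-dimensional Bayesian variable selection. J R Stat Soc Ser B 84(5):1751–1784
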